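# The Exact Exponent of the Price of Anarchy for $K$-Hop Infections on Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study La's interdependent security game, in which infections travel at most $K$ hops and agents may protect themselves, buy insurance, or do nothing. We play the game on an arbitrary fixed network with degrees at most $q+1\ge3$ and no cycle of length at most $2K$. Agents have identical cost parameters, and protection is perfect. La's bound on the price of anarchy is then of order $q^K$. We show that when insurance leaves agents a share $q^{-tK}$ of their losses, $0\le t\le 1$, the worst price of anarchy is $q^{\pi(t)K}$ up to factors polynomial in $K$ and $q$, where

$$\pi(t)=\max\Big\{\tfrac14+\tfrac t2,\ \big(\sqrt{2+2t}-1\big)^2\Big\}.$$

Without insurance, therefore, the bound can be improved essentially to its fourth root and no further. The lower bounds also hold for the price of stability. If short cycles are allowed, transmission is certain and each outbreak is counted once, the exponent for fixed $q$ and large $K$ becomes $(1+2t)/3$.

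**Index Terms:** Insurance, interdependent security, non-backtracking walks, price of anarchy.

## I. Introduction

An agent that protects itself also stops infections on their way to other agents. A selfish agent ignores this benefit, and insurance lets it ignore part of its own losses too. The *price of anarchy* (POA) and *price of stability* (POS) measure the resulting inefficiency. They are the ratios of the social cost at the worst and best Nash equilibrium (NE) to the optimal social cost.

La [1] studied this problem with infections that spread at most $K$ hops through tree-like neighborhoods. For a population game in which an agent is described by its degree, he proved

$$\mathrm{POA}\le 1+d_{\rm avg}\,e_{\max}$$

[1, Theorem 7], where $d_{\rm avg}$ is the average degree and $e_{\max}$ is the exposure per neighbor when nobody protects. For degrees at most $D=q+1$, the right side can be as large as $1+D(1+q+\dots+q^{K-1})$. He also gave a numerical example in which the bound is nearly attained. In that example, insurance removes about as much of an agent's loss as protection does.

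We ask how far this bound can be improved if it is to hold on *every* tree-like network. Two difficulties arise. First, equilibrium limits the number of infections that end at an unprotected node, whereas the social value of protecting that node depends on the number that pass through it. Second, on a fixed network these numbers are not determined by degrees.

For identical agents and perfect protection, our findings are as follows.

1. We determine the exponent of the worst POA and POS on tree-like networks for every coinsurance share between $q^{-K}$ and $1$. It rises from $1/4$ to $1$, and the extremal construction changes at the share $q^{-7K/18}$.
2. For a fixed share and fixed $K\equiv2\pmod 4$, the worst POA and POS are $\Theta(D^{(K+2)/4})$.
3. The tree-like assumption is necessary. With short cycles, certain transmission and fixed $D$, we determine the exponent as $K\to\infty$. Without insurance it is $1/3$.

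Our agents know the network, and our examples have strong degree correlations. We make no claim about the worst case under the uncorrelated mixing of [1]. As in [1], the insurer is not required to break even.

Section II reviews related work and Section III defines the game. Section IV states the results, Section V tabulates them, and Section VI concludes. The appendices contain the proofs.

## II. Related Literature

Besides [1], La studied penalties that internalize externalities [2] and the effect of degree correlations on risk exposure [3]. Both studies summarize multi-hop propagation by an abstract exposure function. Lelarge and Bolot [4] computed the POA in a local mean field model on random graphs.

On fixed networks, the closest model is the inoculation game of Aspnes, Chang and Yampolskiy [5], which has neither a hop limit nor insurance. Its worst POA on $n$ nodes is of order $n$. With maximum degree $D$ it is of order $\sqrt{nD}$. That upper bound was stated by Chen, David and Kempe [6], and it was proved and shown to be tight by DiCicco, Poskanzer and Reichman [7]. Our tree example is an instance of the same square-root phenomenon, and inequality (13) below adapts the component count in [7]. These bounds grow with $n$, whereas ours do not depend on the size of the network.

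Kumar, Rajaraman, Sun and Sundaram [8] added a hop limit to the inoculation game. They bounded the POA by $D+1$ for one hop, and in terms of expansion for unlimited hops. We know of no earlier determination of its growth for intermediate hop limits. The case $t=0$ of Theorem 3 gives the exponent for their game with uniform costs and a uniform attack.

Two of our tools have classical antecedents. Lemma 1 uses the standard passage from approximate midpoint convexity to approximate convexity [9]. Lemma 2 is an analogue for weighted irregular graphs of Haagerup's inequality [10]. We prove both in the form needed here.

## III. Model and Problem Formulation

### A. Network and attacks

Let $G=(V,E)$ be a finite simple graph with degrees at most $D\ge3$. Put $q=D-1$, so that $D\le\frac32q$. Given $K\ge1$, we call $G$ *tree-like* if it has no cycle of length at most $2K$.

A *route* of length $n$ is a walk $(x_0,\dots,x_n)$ with $x_{j+1}\ne x_{j-1}$ for all $j$. In a tree-like graph, a route of length at most $K$ is a path and is determined by its ends.

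Each node independently chooses protection ($\mathsf P$), insurance ($\mathsf I$) or no action ($\mathsf N$), possibly at random. Let $u(v)$ be the probability that $v$ is unprotected. A protected node is never infected and suffers no loss. In the notation of [1], this means $p_P^i=0$ and $L_P=0$. We normalize $\tau_{DA}L_U=1$ and write $b=\beta_{IA}p_U^i\in(0,1]$ for the transmission probability.

The *weight* of a route is $u(x_1)\cdots u(x_n)$. Let $z_n(v)$ be the total weight of routes of length $n$ starting at $v$, with $z_0(v)=1$. Losses are additive, so the expected loss of $v$ when unprotected is

$$Z(v)=\sum_{n=0}^K b^nz_n(v).\tag{1}$$

This is the counterpart of $1+d\,e(\mathbf x)$ in [1].

### B. Costs and equilibria

Let $\theta=1-\xi_{\rm cov}\in(0,1]$ be the *coinsurance share*. The actions $\mathsf P$, $\mathsf N$ and $\mathsf I$ cost, respectively,

$$c_P,\qquad Z(v),\qquad Z(v)+c_I-\min\{Cov_{\max},(1-\theta)(Z(v)-ded)^+\}.$$

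Here $c_P>0$, and the premium $c_I$, deductible $ded$ and cap $Cov_{\max}$ are nonnegative. The case $\theta=1$ amounts to having no insurance.

At an NE, every node uses only actions of least cost. One exists by Kakutani's theorem. Insurance payments are transfers, so the social cost is

$$SC(u)=\sum_v\big[(1-u(v))c_P+u(v)Z(v)\big].$$

This is multilinear in $u$, so some optimum protects a deterministic set of nodes.

Put $\bar c=c_P/\theta$. Both unprotected actions cost at least $\theta Z(v)$. Hence, at an NE, $u(v)>0$ implies $Z(v)\le\bar c$, and $u(v)<1$ implies $c_P\le Z(v)$. It follows that

$$SC(u)\le\sum_v\min\{\bar c,Z(v)\}.\tag{2}$$

If $c_P\ge1$, as in [1, Theorem 7], the optimum is at least $|V|$. Then (2) recovers La's worst-case bound $1+D(1+\dots+q^{K-1})$.

### C. Questions

Let $\mathrm{POA}^*$ and $\mathrm{POS}^*$ be the suprema of the POA and POS for given $K,D,\theta$, over all tree-like networks and all other parameters.

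- **Q1.** How do these quantities depend on $K$, $D$ and $\theta$?
- **Q2.** Which networks attain their growth rate?
- **Q3.** What changes when short cycles are allowed?

Throughout, $A\lesssim A'$ means $A\le(K+1)^CA'$ for an absolute constant $C$. We do not optimize $C$.

## IV. Main Analytical Results

### A. Tree-like networks

For $t\in[0,1]$, put $s=\sqrt{2+2t}-1$ and $\pi(t)=\max\{\frac14+\frac t2,s^2\}$. Direct calculation gives

$$2(s^2-t)=(1-s)^2,\qquad s^2-\Big(\frac14+\frac t2\Big)=\frac{s(3s-2)}4.\tag{3}$$

Thus $\pi$ is linear up to $t=7/18$, where $s=2/3$, and equals $s^2$ afterwards.

**Theorem 1.** *Let $K\ge1$, $D\ge3$ and $\theta=q^{-tK}$ with $t\in[0,1]$. In the model of Section III,*

$$q^{\pi(t)K-3}\lesssim\mathrm{POS}^*\le\mathrm{POA}^*\lesssim q^{\pi(t)K+4}.$$

**Theorem 2.** *In the same model, for every $\theta\in(0,1]$,*

$$\mathrm{POA}^*\lesssim\theta^{-1}q^{(\lceil K/2\rceil+1)/2}.$$

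*If $K\equiv2\pmod4$, then also $\mathrm{POS}^*\ge\frac15q^{(K+2)/4}$.*

Both theorems are proved in Appendix A.

Since $\pi(t)<1$ for $t<1$, the exponent in La's bound is reached only when insured agents keep a share $q^{-K+o(K)}$ of their losses.

For $t\le7/18$, a complete tree attains the exponent. For larger $t$, the example is a high-girth core with trees attached, and the planner protects the core. Neighborhoods in the core grow by a factor of about $q^s$ per hop. A faster core carries more infections to the leaves, but its own nodes then stay unprotected only if protection is more expensive. The value of $s$ balances these two effects.

The upper bounds rest on the following inequality. It says that if no unprotected node is heavily exposed, then no small set of nodes can block nearly all infections.

**Proposition 1.** *Let $G$ be tree-like, $0\le k\le K$, $c>0$ and $u:V\to[0,1]$. Suppose that*

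$$z_n(v)\le c\quad\text{whenever }u(v)>0\text{ and }n\le k.\tag{4}$$

*Let $S\subseteq V$. For $v\notin S$, let $R(v)$ be the number of nodes within distance $k$ of $v$ in $G-S$, and put $R=\sum_{v\notin S}R(v)$. Then*

$$\sum_v\min\{c,z_k(v)\}\lesssim\eta\,\Phi,\qquad \Phi:=q^\lambda c|S|+q^pR,$$

*for each of the following choices:*

- *(A) $\lambda=(\pi(t)-t)K$, $p=\pi(t)K+1$ and $\eta=q^3$, for any $t\in[0,1]$;*
- *(B) $\lambda=p=(\lceil k/2\rceil+1)/2$ and $\eta=1$.*

The proof is in Appendices B and C.

### B. Networks with short cycles

Now allow any graph with degrees at most $D$, take $b=1$, and count each outbreak once, as in [8]. That is, $Z(v)$ is the expected number of nodes, including $v$, joined to $v$ by a path of length at most $K$ whose nodes other than $v$ are unprotected. On tree-like graphs this agrees with (1). Inequality (2) and the existence of a deterministic optimum still hold.

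**Theorem 3.** *Fix $D\ge3$ and $t\in[0,1]$, and let $\theta=q^{-tK}$. In this model, the worst POA and the worst POS both equal*

$$q^{\left(\frac{1+2t}3+o(1)\right)K}\qquad\text{as }K\to\infty.$$

The proof is in Appendix D. Since $(1+2t)/3=(s^2+2s)/3$, this exponent exceeds $\pi(t)$ for every $t<1$.

## V. Numerical Values

The table evaluates the exponents of Theorems 1 and 3. The exponent of La's bound is $1$ in every column.

| $t$ | 0 | 0.2 | 7/18 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Tree-like networks | 0.250 | 0.350 | 0.444 | 0.622 | 0.805 | 1 |
| All networks | 0.333 | 0.467 | 0.593 | 0.733 | 0.867 | 1 |

Up to $t=7/18$, the worst POA on tree-like networks is $q^{K/4}\theta^{-1/2}$ up to polynomial factors. At that point the slope of $\pi$ jumps from $1/2$ to $4/5$.

## VI. Conclusions

For identical agents with perfect protection, we determined the exponential rate at which selfish protection against $K$-hop infections can become inefficient. Without insurance, La's bound improves essentially to its fourth root on tree-like networks. With certain transmission and each outbreak counted once, it improves essentially to its cube root on all networks. Neither exponent can be lowered. Imperfect protection remains open, as does the exact power of $D$ for fixed $K\not\equiv2\pmod4$.

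## Appendix A: Proof of Theorems 1 and 2

### Upper bounds

Let $u$ be an NE, and let $S$ be an optimal protected set, with social cost $\mathrm{OPT}$. For each $k\le K$, condition (4) holds with $c=\bar cb^{-k}$. The corresponding $R$ satisfies $\mathrm{OPT}\ge\theta\bar c|S|+b^kR$. By (2),

$$SC(u)\le\sum_{k=0}^Kb^k\sum_v\min\{\bar cb^{-k},z_k(v)\}.$$

By Proposition 1, the $k$th term is

$$\lesssim\eta\,(q^\lambda\bar c|S|+q^pb^kR)\le\eta\max\{q^\lambda/\theta,q^p\}\,\mathrm{OPT}.$$

Choice (A) gives the upper bound of Theorem 1, and choice (B) gives that of Theorem 2.

### Parameters of the examples

Take $b=1$, and let $Z_{\max}$ be the largest size of a ball of radius $K$. Set

$$c_I=ded=0,\qquad Cov_{\max}=Z_{\max},\qquad c_P=1+\theta Z_{\max}.\tag{5}$$

These values satisfy Assumption 2 of [1] and the cost hypothesis of its Theorem 7. Insurance always costs $\theta Z(v)<c_P$, so nobody protects at any NE. The equilibrium social cost is therefore the number of ordered pairs of nodes at distance at most $K$.

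### Complete trees

Let $h=\lfloor K/2\rfloor\ge1$. The complete $q$-ary tree of depth $h$ has $n\ge q^h$ nodes, $Z_{\max}=n$, and equilibrium cost $n^2$.

For $0\le j<h$, protect all nodes of depth at most $j$. There are at most $2q^j\le n$ of them, and each remaining component has at most $2q^{h-j-1}$ nodes. Hence

$$\mathrm{POS}\ge\frac{q^h}{2\theta q^j+3q^{h-j-1}}.$$

If $K\equiv2\pmod 4$, the choice $j=(h-1)/2$ completes the proof of Theorem 2.

The lower bound of Theorem 1 is trivial for $K\le3$, so assume $K\ge4$. If $t\le7/18$, then $tK\le h$. The choice $j=\lceil(h+tK)/2\rceil-1$ gives

$$\mathrm{POS}\ge\tfrac15q^{(h+tK)/2}\ge\tfrac15q^{\pi(t)K-1/4}.$$

### A thinned core with attached trees

Suppose $t\ge7/18$, so that $s\in[2/3,1]$. Put

$$\nu=q^s,\qquad i=\lfloor(1-s)K/2\rfloor+1,\qquad m=K-2i\ge sK-2>0.$$

Finite $D$-regular graphs of arbitrarily large girth exist [11]. Let $H$ be a tree-like one, with $N$ nodes. Keep each edge independently with probability $\rho=(1-1/K)\nu/q$. Define the *load* of $v$ as

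$$\sum_{n=0}^K\nu^{-n}\,\#\{\text{kept routes of length }n\text{ from }v\}.$$

The *core* consists of the nodes of load at most $6(K+1)^3$ and the kept edges between them. A *port* is a core node whose degree in the core is less than $D$.

Fix a route of length $m$ in $H$ and one further edge at each end. With probability at least $\rho^m/K^2$, the route is kept and both further edges are deleted. Condition on this event.

A route of length $n\le K$ from a node of the fixed route follows it for some number $a$ of steps, in one of at most two directions. By the girth condition, it never returns after leaving. So the expected number of kept routes of length $n$ from that node is at most

$$\sum_{a=0}^n3(\rho q)^{n-a}\le3(K+1)\nu^n.$$

The expected load is thus at most $3(K+1)^2$. By Markov's inequality and a union bound, the fixed route lies in the core with conditional probability at least $1/2$. Hence some outcome has at least

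$$Nq^m\rho^m/(2K^2)\ge N\nu^m/(8K^2)$$

core routes of length $m$ between ports. Fix such an outcome.

Join each port to the root of its own complete $q$-ary tree of depth $i-1$. The resulting network is tree-like and has degrees at most $D$. Counting pairs of leaves at distance $K$ shows that the equilibrium cost is $\gtrsim N\nu^mq^{2i-2}$.

The radius-$K$ ball of a tree node lies within that of its port. Since $1\le\nu\le q$, the load bound gives

$$Z_{\max}\lesssim\max_{0\le n\le K}\nu^nq^{\min\{i,K-n\}}=\nu^{K-i}q^i.$$

Protecting the core yields social cost at most $N(1+\theta Z_{\max})+4Nq^{2i-2}$. Consequently,

$$\mathrm{POS}\gtrsim\min\{q^{sm},\,q^{tK+(1-s)i-2}\}\ge q^{s^2K-2},$$

where the last step uses (3). ∎

## Appendix B: Two Lemmas on Routes

For nonnegative functions $f,f'$ on directed edges, put $\bar f(v)=\sum_yf(y,v)$ and $\|f\|^2=\sum_ef(e)^2$. Define

$$(Bf)(v,y)=u(v)\big(\bar f(v)-f(y,v)\big),\qquad Q(f)=\sum_vu(v)\bar f(v)^2,$$

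$$[f,f']=\sum_vu(v)\sum_{y\ne y'}f(y,v)f'(y',v).$$

The operator $B$ extends routes by one step. The bracket joins two routes that enter the same node by different edges. The function $\sqrt Q$ is subadditive, and

$$[Bf,f']=[f,Bf'],\qquad[f,f']\le\sqrt{Q(f)Q(f')}.\tag{6}$$

Both sides of the identity sum $f(y,v)u(v)u(v')f'(y',v')$ over routes $(y,v,v',y')$. The inequality is Cauchy–Schwarz.

Since $\sum_y(\bar f(v)-f(y,v))^2\le q\bar f(v)^2$, we have $\|Bf\|^2\le qQ(f)$. Also $Q(f)\le[f,f]+\|f\|^2$ and $Q(f)\le D\|f\|^2$. Therefore

$$Q(Bf)\le qQ(f)+[Bf,Bf],\qquad Q(Bf)\le DqQ(f).\tag{7}$$

**Lemma 1.** *Put $\delta_n=q^{-n}[B^nf,B^nf]$ and $\Lambda_n=Q(f)+\delta_1+\dots+\delta_n$. Then $Q(B^nf)\le q^n\Lambda_n$. Moreover, for each $L\ge1$ there is $\gamma\in[0,2]$ such that*

$$\Lambda_L=q^{\gamma L}\Lambda_0,\qquad\Lambda_n\le(L+1)^2q^{\gamma n}\Lambda_0\quad(0\le n\le L).$$

*Proof.* The first claim follows from (7) by induction. By (6) and (7), $\delta_n\le D^n\Lambda_0$, so

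$$\Lambda_0\le\Lambda_L\le(D+1)^L\Lambda_0\le q^{2L}\Lambda_0.$$

The case $\Lambda_0=0$ is now trivial. Otherwise, the equation $\Lambda_L=q^{\gamma L}\Lambda_0$ defines $\gamma\in[0,2]$.

By (6), $\delta_m\le\sqrt{\Lambda_a\Lambda_{2m-a}}$ for $0\le a\le2m$. For $0\le d\le n$, take $a=n-d$ and sum over $n-d<m\le n$. Since $\Lambda$ is nondecreasing,

$$\Lambda_n\le(d+1)\sqrt{\Lambda_{n-d}\Lambda_{n+d}}.$$

The ratios $\rho_n=\Lambda_n/(q^{\gamma n}\Lambda_0)$ satisfy the same inequality, and $\rho_0=\rho_L=1$. Choose $n\le L$ maximizing $\rho_n$, and take $d=\min\{n,L-n\}$. Then $\rho_n\le(L+1)\sqrt{\rho_n}$. ∎

**Lemma 2.** *Assume (4) with $k\ge1$ and $c\ge q^{k/2}$. For $X\subseteq V$, let $f_X(x,y)=u(x)\mathbf 1_{x\in X}$. Then, for every $n\ge1$,*

$$Q_n:=Q(B^{n-1}f_X)\le\tfrac94(n+1)^2c^{2n/k}|X|.$$

*Proof.* Assume $X\ne\emptyset$, and put $\kappa=c^{2/k}\ge q$. Cutting routes into pieces of length at most $k$ gives $z_n(v)\le c^{\lceil n/k\rceil}$ whenever $u(v)>0$. Thus

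$$Q_n\le\sum_vu(v)z_n(v)^2\le|V|c^2\kappa^n.$$

So there is a least $M\ge1$ such that $Q_n\le M(n+1)^2\kappa^n|X|$ for all $n\ge1$.

Counting routes of length $2m$ with both ends in $X$ in two ways gives

$$[B^{m-1}f_X,B^{m-1}f_X]=\sum_{v\in X}u(v)\,\overline{B^{2m-1}f_X}(v)\le\sqrt{|X|Q_{2m}}.$$

Iterating (7), starting from $Q_1\le D|X|+[f_X,f_X]$, we obtain

$$Q_n\le|X|\Big(\tfrac32q^n+\sqrt M\sum_{m=1}^n(2m+1)q^{n-m}\kappa^m\Big)\le\tfrac32\sqrt M\,(n+1)^2\kappa^n|X|.$$

Minimality gives $M\le\frac32\sqrt M$, that is, $M\le\frac94$. ∎

## Appendix C: Proof of Proposition 1

Put $h=\lfloor k/2\rfloor$ and $h'=\lceil k/2\rceil$. Both choices of parameters satisfy

$$\lambda,p\ge0,\qquad\lambda+p\ge k/2+1.\tag{8}$$

### Step 1: Exceptional nodes

Let $X$ consist of

- the nodes of $S$;
- the nodes $v\notin S$ with $R(v)\ge cq^{-p}$;
- the nodes from which, for some $1\le i\le h$, more than $q^{i-\lambda}$ routes of length $i$ lead to $S$.

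At most $\frac32q^i|S|$ routes of length $i$ end in $S$. Hence

$$c|X|\le c|S|+q^pR+\tfrac32hq^\lambda c|S|\lesssim\Phi.\tag{9}$$

### Step 2: Half-routes that meet $S$

Suppose $h\ge1$. The *inner weight* of $(x_0,\dots,x_n)$ is $u(x_1)\cdots u(x_{n-1})$. For $n\in\{h,h'\}$, let $F_n(e)$ be the total inner weight of routes of length $n$ that start outside $X$, meet $S$ within $h$ steps, and end with the directed edge $e$. We claim that

$$Q(F_n)\lesssim\eta\,q^{n-k/2}\Phi.\tag{10}$$

**Decomposition.** For $1\le i\le h$, an *$i$-approach* is a route of length $i$ that starts outside $X$ and whose last node is its only node in $S$. Let $a(e)\le q^{i-1}$ be the number of $i$-approaches ending with $e$. The *level* of $e$ is the least integer $j\ge0$ with $a(e)<2q^j$, so $j\le i-1$.

Let $f_{i,j}(e)$ be the total inner weight of these approaches if $e$ has level $j$, and zero otherwise. Then $F_n=\sum_{i,j}B^{n-i}f_{i,j}$, a sum of at most $K^2$ terms.

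Fix $f=f_{i,j}\ne0$, and put

$$g=\max\{\lambda,j\},\qquad r=h'-i,\qquad L=\Big\lfloor\frac{k+1-i}2\Big\rfloor=\Big\lfloor\frac{h+r+1}2\Big\rfloor.$$

An $i$-approach exists and starts outside $X$, so $q^{i-\lambda}\ge1$. Thus $\lambda\le g\le i$. Also $0\le r\le h$ and $\max\{r,1\}\le L\le K$.

Apply Lemma 1 to $f$ and $L$. Since $Q(B^{n-i}f)\le q^{n-i}\Lambda_r$, it suffices to show that $q^{k/2-i}\Lambda_r\lesssim\eta\Phi$.

**A bound from the remaining network.** Consider ordered pairs $(x,x')$ of $i$-approaches with a common last edge $e$ of level $j$. Their number is at least $\|f\|^2$. Let $m\le i-1$ be the least index from which $x$ and $x'$ coincide. If $j\ge1$, then for each $x$ at most $q^{j-1}\le a(e)/2$ choices of $x'$ have $m<j$. So at least half of the pairs have $m\ge j$.

Each such pair gives a route $(x_0,\dots,x_m,x'_{m-1},\dots,x'_0)$ of length $2m\le k$ in $G-S$. There are at most $R$ such routes. Given the route, the pair is determined by $(x_m,\dots,x_i)$. This continuation has at most $\frac32q^{i-j}$ possibilities. It also has at most $q^{i-\lambda}$, because $x_0\notin X$. Therefore

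$$\Lambda_0\le D\|f\|^2\le3Dq^{i-g}R.\tag{11}$$

**A bound from condition (4).** The function $\bar f$ is supported on $S$ and is at most $2Dq^j$. Reversing routes gives $\overline{B^{2n}f}(v)\le q\,z_{i+2n-1}(v)$ for $n\ge1$. For $n\le L$ we have $i+2n-1\le k$, so

$$\delta_n=q^{-n}[f,B^{2n}f]\le3q^{j+2-n}c|S|\qquad(1\le n\le L).\tag{12}$$

**Interpolation.** Put $\ell=\log_q(2(K+1)^2)$, so that $q^\ell\lesssim1$. Call an integer $w\in[1,L]$ *admissible* if $\gamma w\ge\ell$. For such $w$, Lemma 1 gives $\Lambda_{L-w}\le\Lambda_L/2$. Hence, by (12),

$$\Lambda_L\le2\sum_{n=L-w+1}^L\delta_n\le12q^{j+1+w-L}c|S|.$$

Lemma 1 also gives $\Lambda_r\lesssim q^{\gamma r}\Lambda_0=q^{-\gamma(L-r)}\Lambda_L$. Together with (11), this shows that $q^{k/2-i}\Lambda_r\lesssim q^E\Phi$ when $E$ is either of

$$E_1=\gamma r+k/2+1-g-p,$$

$$E_2=k/2-i+j+1+w-L-\gamma(L-r)-\lambda\qquad(w\text{ admissible}).$$

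By (8), $E_1\le\gamma r$.

**Choice (B).** If $\gamma r\le2\ell$, then $q^{E_1}\lesssim1$ and we are done. Otherwise $w=\lceil r/2\rceil$ is admissible. We have $j+1\le i$, $L-w\ge\lfloor h/2\rfloor$ and $k/2-\lambda=(h-1)/2$. Thus $E_2\le0$.

**Choice (A).** Put $p_0=\pi(t)K$. We need two facts:

$$\sqrt{p_0}+\sqrt{2\lambda}\ge\sqrt K,\qquad p_0+\tfrac32\lambda\ge\tfrac{19}{36}K.$$

The first follows from $\pi(t)\ge s^2$ and (3). For the second, the left side divided by $K$ equals $\frac58-\frac t4$ when $t\le7/18$, and $s^2+\frac34(1-s)^2$ when $t\ge7/18$. On these ranges, both expressions are smallest at $t=7/18$, where they equal $19/36$.

If $\gamma r\le36\ell$, we are again done. Otherwise $w=\lceil\ell/\gamma\rceil\le\lceil r/36\rceil$ is admissible, and $w\le K/72+1$. Put $\sigma=(1+\gamma)/2$ and

$$\epsilon_1=\sigma(K-2i)+i-g-p_0,\qquad\epsilon_2=g-\lambda-\sigma i.$$

We have $\gamma\le2$, $r\le k/2-i+1/2$, $L\ge(k-i)/2$ and $L-r\ge(i-1)/2$. These give

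$$E_1\le\epsilon_1+1,\qquad E_2\le\epsilon_2+w+2.$$

Note also that

$$\epsilon_1+\epsilon_2=\sigma K-(3\sigma-1)i-p_0-\lambda.$$

*Case 1: $\gamma<1/36$.* Since $i\ge\lambda$ and $\sigma\ge1/2$,

$$\epsilon_1+\epsilon_2\le\tfrac{37}{72}K-p_0-\tfrac32\lambda\le-K/72.$$

So $E_1+E_2\le4$, and $\min\{E_1,E_2\}\le2$.

*Case 2: $\gamma\ge1/36$.* Now $w\le36\ell+1$. Suppose that $\epsilon_1$ and $\epsilon_2$ are both positive. From $\epsilon_2>0$ and $g\le i$ we get $\sigma<1$ and $i>\lambda/(1-\sigma)$. Substituting this into $\epsilon_1+\epsilon_2>0$ and applying Cauchy–Schwarz gives

$$K>\frac{p_0}\sigma+\frac{2\lambda}{1-\sigma}\ge\big(\sqrt{p_0}+\sqrt{2\lambda}\big)^2\ge K,$$

a contradiction. Hence $\min\{E_1,E_2\}\le36\ell+3$.

In both cases $q^{\min\{E_1,E_2\}}\lesssim q^3=\eta$. This proves (10).

### Step 3: Joining the halves

By (9), the nodes of $X$ contribute $\lesssim\Phi$ to the sum in the proposition. Consider routes $(x_0,\dots,x_k)$ with $x_0\notin X$. Call $(x_0,\dots,x_h)$ the *head* and $(x_{h'},\dots,x_k)$ the *tail*. Their *outer ends* are $x_0$ and $x_k$. Every such route is of one of three kinds.

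**(a) Both halves avoid $S$.** There are at most $R\le\Phi$ such routes, each of weight at most one.

**(b) Exactly one half avoids $S$, and its outer end is outside $X$.** We count these routes, so by symmetry we may assume that this half is the head. Then $(x_h,\dots,x_k)$ is one of at most $\frac32(h'+1)q^{h'}|S|$ routes of length $h'$ that meet $S$.

Given this route, the possible nodes $x_0$ lie within distance $2h\le k$ of one another in $G-S$. They are outside $X$, so there are fewer than $cq^{-p}$ of them, and each determines its head. By (8), the total is $\lesssim q^{h'-p}c|S|\le\Phi$.

**(c) The head meets $S$, and either the tail meets $S$ or $x_k\in X$.** Here $h\ge1$.

Suppose first that $c\ge q^{k/2}$. Splitting at $x_{h'}$ shows that the total weight of these routes is at most

$$[F_{h'},F_h]+[F_{h'},B^{h-1}f_X].$$

By Lemma 2 and (9),

$$Q(B^{h-1}f_X)\lesssim c^{2h/k}|X|\le q^{h-k/2}c|X|\lesssim q^{h-k/2}\Phi.$$

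Since $h+h'=k$, inequalities (6) and (10) show that both brackets are $\lesssim\eta\Phi$.

Suppose instead that $c<q^{k/2}$. Every route of kind (c) starts in the set $Y$ of nodes outside $S$ within distance $h$ of $S$. Group the nodes of $Y$ by the last edge of a chosen shortest path to $S$. There are at most $D|S|$ groups, and two nodes of one group are within distance $k$ in $G-S$. By Cauchy–Schwarz,

$$|Y|^2\le D|S|R.\tag{13}$$

Each node of $Y$ contributes at most $c$ to the sum in the proposition. By (8), their total contribution is at most

$$c|Y|\le\sqrt{cD}\,\sqrt{c|S|R}\lesssim q^{(\lambda+p)/2}\sqrt{c|S|R}\le\Phi.$$

This completes the proof. ∎

## Appendix D: Proof of Theorem 3

### Upper bound

Let $u$ be an NE and $S$ an optimal protected set. Let $R$ count the ordered pairs of nodes within distance $K$ in $G-S$, so that $\mathrm{OPT}=\theta\bar c|S|+R$. Every other pair within distance $K$ in $G$ is joined by a path of length at most $K$ that meets $S$. There are $\lesssim q^K|S|$ such paths, so (2) gives

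$$\mathrm{POA}\lesssim1+q^K/(\theta\bar c).\tag{14}$$

One end of each such path lies in the set $Y'$ of nodes within distance $\lfloor K/2\rfloor$ of $S$. The argument for (13) does not use girth, so $|Y'|\le|S|+\sqrt{D|S|R}$.

In (2), each node of $Y'$ contributes at most $\bar c$. Now consider $y\in Y'$ as the source of an outbreak. It infects $u(y)Z(y)\le\bar c$ nodes in expectation, and any other node exposed to it is adjacent to an infected node. So $y$ contributes at most $D\bar c$ to $\sum_{v\ne y}Z(v)$. It follows that $SC(u)\le R+(D+1)\bar c|Y'|$, and hence

$$\mathrm{POA}\lesssim q/\theta+q^{3/2}\sqrt{\bar c/\theta}.\tag{15}$$

Use (14) if $\bar c\ge q^{(2+t)K/3}$, and (15) otherwise. In both cases $\mathrm{POA}\lesssim q^{(1+2t)K/3+3/2}$.

### Lower bound

Put $i=\lfloor(1-t)K/3\rfloor+1$ and $m=K-2i$. For fixed $D\ge3$, a random $D$-regular graph on $N$ nodes has diameter $(1+o(1))\log_qN$ with probability tending to one [12]. So there is a $D$-regular graph $H$ with diameter at most $m$ and $N=q^{m-o(K)}$ nodes.

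Delete each edge of $H$ independently with probability $1/K$, and call a node a port if it loses an edge. For two distinct nodes, a fixed shortest path between them survives and both become ports with probability at least $1/(4K^2)$. Some outcome therefore has $\gtrsim N^2$ ordered pairs of ports within distance $m$.

Join each port to the root of its own complete $q$-ary tree of depth $i-1$, and use the parameters (5). Every NE has social cost $\gtrsim N^2q^{2i-2}$. Since $Z_{\max}\le3Nq^{i-1}$, protecting the nodes of $H$ yields social cost at most

$$N(1+3\theta Nq^{i-1})+4Nq^{2i-2}.$$

Thus

$$\mathrm{POS}\gtrsim\min\{N,\,q^{i-1}/\theta\}=q^{(1+2t)K/3-o(K)}.\qquad∎$$
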